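\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\def\Cox{\hfill\square}
\def\ee{\epsilon}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\F{{\cal F}}
\def\one{{\bf 1}}
\def\Lap{{\rm Lap}}

\begin{document}

\begin{titlepage}
\begin{center}
{\large\bf Network formation by reinforcement learning\\
in large and infinite populations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vfill
{\bf ABSTRACT:}\hfill\break
We study Three's Company, the Pemantle--Skyrms model of network
formation by discounted reinforcement of trios, when the population is
large or infinite. Suppose that each agent starts with total weight at
least two, no more than half of it on one partner, and that these
totals have bounded mean square. For every fixed discount rate, the
time at which a typical agent is trapped in a clique of size 3, 4 or 5
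is then bounded in probability, uniformly in the size of the
population. The result covers infinite unimodular networks, such as
lattices, where every agent is almost surely trapped. We also solve the
medium run for initial networks that are nearly regular and diffuse and
have small effective resistances, when discounting is slow relative to
these resistances and to the logarithm of the population size. If $q$
is the share of the initial weights in the current weights, the
normalized inverse Laplacian is approximately $q^{1/3}$ times its
initial value plus $1-q^{1/3}$ times the identity. Such a network
therefore loses its communities, at a sharply defined time.
\vfill
\end{titlepage}

\section{Introduction}

In the game of Three's Company, every member of a population calls on
two others each day. Calls are more likely along heavier ties, the
three ties within each trio are reinforced, and all ties fade by a
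factor $1-x$ per day. Pemantle and Skyrms~\cite{PS04a} introduced the
game and showed that a population of $N$ agents eventually breaks into
closed cliques of sizes 3, 4 and 5. They also showed~\cite{PS04b} that,
with probability bounded away from zero, this takes a time at least
exponential in $1/x$.

Both results treat $N$ as fixed. For a model of a society this leaves
two questions. The first is whether trapping is only a small-group
effect. An agent in a large population keeps being introduced to
strangers, so the time she needs to find a clique might grow without
bound with $N$. The second is what becomes of the structure of a large
network while its members wait.

We answer the first question for every $x\in(0,1)$. Under a mild
admissibility condition and a second moment bound on the initial
weights, the trapping time of a typical agent is bounded in probability
independently of $N$, and on infinite unimodular networks it is almost
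surely finite (Theorem~\ref{th:uniform}). From the initial state used
in~\cite{PS04a}, all but a small fraction of the agents are trapped in
a window of bounded length around time $\log N/|\log(1-x)|$
(Theorem~\ref{th:window}). With only a first moment bound, the worst
case time is of order exactly $N$ (Theorem~\ref{th:linear}).

We answer the second question for slow discounting and for nearly
regular, diffuse initial networks with small resistances. In that
regime the medium run has an explicit solution
(Theorem~\ref{th:medium}). The same rule that ends by producing cliques
first erases the communities that were present at the start.

\section{Reinforcement processes on large networks}

The study of network formation by reinforcement goes back to Skyrms and
Pemantle~\cite{SP00}. Liggett and Rolles~\cite{LR04} analyzed an
infinite system with pairwise interactions, whose extremal equilibria
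partition the population into stars. Undiscounted edge reinforcement on
infinite graphs of bounded degree is studied in~\cite{CH21,HHK}. In all
of these models the reinforcement acts on the edges of a graph that is
given in advance.

Three's Company differs in that a caller introduces her two guests to
each other. The graph is continually rebuilt, and no bound on the
degrees is preserved. The proof of trapping in~\cite{PS04a} completes a
whole component by a run of lucky introductions and then splits it in
two. We use that idea locally in Lemma~\ref{lem:trap}. The new obstacle
is that an agent may know only very popular agents, who almost never
call her, and then no local run of luck is available to her. Most of
the work goes into showing that such hubs cannot be sustained.

That closing triangles can reduce segregation has been observed in
other models with two groups of agents~\cite{AIU20,AIK22}. The closest
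relative of our medium run theorem comes from distributed computing.
G\"otte, Hinnenthal, Scheideler and Werthmann~\cite{GHSW} build an
expander in $O(\log N)$ rounds by repeatedly replacing edges with short
random walks. Their algorithm keeps the degrees equal by design. In
Three's Company nothing enforces this, and it has to be proved.
Measuring sampling error against the Laplacian by means of effective
resistances is an idea of Spielman and Srivastava~\cite{SS11}. It was
combined with repeated squaring in~\cite{PS14} and with matrix
martingales in~\cite{KS16}.

\section{Mathematical background}

A {\em network} is a symmetric nonnegative function $W(i,j)$ on a
finite or countable set of agents, vanishing on the diagonal, such that
each agent has finitely many ties of positive weight. Infinite initial
networks are assumed to be connected.

A random network with a distinguished agent $o$ is {\em unimodular} if
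it satisfies the mass transport principle
\begin{equation}\label{eq:mtp}
\E\sum_j f(W,o,j)=\E\sum_j f(W,j,o)
\end{equation}
for every measurable $f\ge0$ that is invariant under relabeling of the
agents~\cite{AL07}. Any finite network is unimodular when $o$ is chosen
uniformly, and then~(\ref{eq:mtp}) is just double counting. Cayley
graphs, such as ${\mathbb Z}^d$ and the regular trees, are unimodular.
The rules of the game do not depend on labels. By conditioning on the
initial network, we may therefore let $f$ depend on the whole history
of play.

For a symmetric $N\times N$ matrix $B$, let $\Lap(B)$ be the symmetric
matrix with quadratic form $\sum_{j<k}B_{jk}(f_j-f_k)^2$. If $B$ is a
connected network, then $\Lap(B)$ has an inverse $G$ on the vectors of
sum zero. The {\em effective resistance} between $j$ and $k$ is
$\langle e_j-e_k,G(e_j-e_k)\rangle$, where $e_j$ is a coordinate
vector, and the {\em spectral gap} is the reciprocal of the largest
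eigenvalue of $G$. We write $X\preceq Y$ when $Y-X$ is positive
semidefinite.

We need the matrix Freedman inequality~\cite[Theorem~1.2]{Tro11}. Let
$Y_k$ be a martingale of symmetric $n\times n$ matrices with $Y_0=0$.
Suppose that its increments have operator norm at most $r$, and that
the sum of the conditional expectations of their squares has operator
norm at most $w$. Then
\begin{equation}\label{eq:freedman}
\P\Big(\max_k\|Y_k\|_{\rm op}\ge a\Big)\le
2n\exp\left(-\frac{a^2/2}{w+ra/3}\right).
\end{equation}

\section{Three's Company in the long run}

\subsection{Specification of the model}

Let $W_t$ be the network at time $t$, and call $s_t(i)=\sum_jW_t(i,j)$
the {\em strength} of agent $i$. At step $t$, independently given the
history $\F_t$, each agent $i$ calls a pair of distinct agents
$\{j,k\}$ with probability proportional to $W_t(i,j)W_t(i,k)$. This
forms the trio $U(i,t)=\{i,j,k\}$. Then, for $i\ne j$,
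\begin{equation}\label{eq:update}
W_{t+1}(i,j)=(1-x)W_t(i,j)+\sum_r\one_{i,j\in U(r,t)}\,.
\end{equation}
This is the rule described in the text of~\cite{PS04a,PS04b} and used
in their proofs. The displayed formula in those papers contains a third
factor $W_t(j,k)$, and we do not treat that variant.

The initial network is {\em admissible} if $s_0(i)\ge2$ and
$W_0(i,j)\le s_0(i)/2$ for all $i$ and $j$. Every graph with unit
weights and minimum degree at least two is admissible. The {\em
trapping time} $\tau(i)$ is the least $t$ for which there is a set
$A\ni i$ of 3, 4 or 5 agents such that no trio formed at step $t$ or
later meets both $A$ and its complement.

\subsection{Analysis of the model}

Let $\log^*t$ be the number of times the logarithm must be applied to
$t$ to reach a value at most one. The results of this section are
proved in Section~\ref{ss:long}.

\begin{thm}\label{th:uniform}
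For each $x\in(0,1)$ and $M<\infty$ there is a constant $C$ such that,
for every admissible unimodular initial network, finite or infinite,
with $\E\,s_0(o)^2\le M$,
$$\P(\tau(o)>t)\le\frac{C}{\log^*t}\qquad(t\ge2).$$
In particular, with probability~1 every agent is trapped in a clique of
size 3, 4 or 5.
\end{thm}

The rate is very slow and we do not expect it to be sharp. What matters
is that the bound tends to zero and involves neither the size nor the
geometry of the network.

In~\cite{PS04a} all initial weights equal one, so each agent has
strength $N-1$. The time needed to forget these weights turns out to be
the only delay that grows with $N$.

\begin{thm}\label{th:window}
Fix $x\in(0,1)$. Start $N\ge6$ agents with $W_0(i,j)=1$ for all
$i\ne j$, and put $t_N=\lfloor\log(N-1)/|\log(1-x)|\rfloor$. There is a
constant $C$, depending only on $x$, such that for every agent $i$ and
every integer $t\ge2$,
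$$\P(\tau(i)\le t_N-t)\le C(1-x)^t,\qquad
\P(\tau(i)>t_N+t)\le\frac{C}{\log^*t}\,.$$
\end{thm}

The next result shows that hubs are a real obstacle: the second moment
in Theorem~\ref{th:uniform} cannot be replaced by the first.

\begin{thm}\label{th:linear}
For each $x\in(0,1)$ and $M<\infty$ there is a constant $C$ such that
$\E\max_i\tau(i)\le CN$ for every admissible network on $N$ agents with
average strength at most $M$. For each $N\ge12$ there is an admissible
graph of average degree less than 4 on which at least $N/2-2$ agents
always have $\tau(i)>N/8$.
\end{thm}

\section{Three's Company in the medium run}

\subsection{Specification of the model}

Now let $W_0$ be a connected network on $N$ agents, and let
$x\in[0,1)$, with $1/x=\infty$ in the undiscounted case. The average
strength $\sigma_t$ is deterministic, since
$\sigma_{t+1}=(1-x)\sigma_t+6$. The share of the initial weights in the
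total weight at time $t$ is
$$q_t=(1-x)^t\sigma_0/\sigma_t\,.$$
Put $A_t=W_t/\sigma_t$ and $L_t=\Lap(A_t)$. Let $G_t$ be the inverse of
$L_t$ on vectors of sum zero, and let $\gamma_t$ be the spectral gap.
Communities correspond to large eigenvalues of $G_t$, while a large
uniform network has $G_t$ close to the identity $I$. Finally, let
$\rho$ be the largest effective resistance between two agents in $A_0$,
and put $\sigma_*=\min(\sigma_0,1/x)$.

\subsection{Analysis of the model}

The following theorem is proved in Section~\ref{ss:medium}.

\begin{thm}\label{th:medium}
There are absolute constants $c,C,\ee_0>0$ with the following property.
Let $0<\ee\le\ee_0$, and suppose that for all $i$ and $j$,
\begin{equation}\label{eq:hyp}
|s_0(i)/\sigma_0-1|\le\ee^2,\qquad W_0(i,j)\le\ee^2\sigma_0,\qquad
\rho\log N\le c\,\ee^6\sigma_*\,.
\end{equation}
Then with probability at least $1-\exp(-c\ee^6\sigma_*/\rho)\ge1-1/N$,
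the following holds at every time $t$ with
$\log(1/q_t)\le\exp(c\ee^6/x)$, and in particular at every
$t\le\exp(c\ee^6/x)$. For all $i$ and $j$ we have
$|s_t(i)/\sigma_t-1|\le\ee$ and $W_t(i,j)\le\ee\sigma_t$, and
\begin{equation}\label{eq:main}
\begin{split}
G_t&\preceq(1+C\ee)\,q_t^{1/3-C\ee}\,G_0+\big(1-q_t^{1/3}+C\ee\big)I,\\
G_t&\succeq(1-C\ee)\,q_t^{1/3+C\ee}\,G_0+\big(1-q_t^{1/3}-C\ee\big)I.
\end{split}
\end{equation}
\end{thm}

The formula comes from the mean motion. On the clock $u=\log(1/q_t)$
this is approximately $dL/du=(L-L^2)/3$, which becomes the linear
equation $dG/du=(I-G)/3$ for the inverse.

The solution has a simple interpretation. If the initial network is
regular with transition matrix $P$, and $\lambda=q_t^{1/3}$, then on
vectors of sum zero
$$\big(\lambda G_0+(1-\lambda)I\big)^{-1}
=I-\sum_{n\ge1}\lambda(1-\lambda)^{n-1}P^n .$$
In the sense of~(\ref{eq:main}), therefore, an agent chooses partners
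as if by taking a random walk of geometric length, with mean
$q_t^{-1/3}$, on the {\em original} network. This is a personalized
PageRank distribution with the first step forced.

The theorem also locates the time at which communities disappear.
Consider a sequence of networks satisfying~(\ref{eq:hyp}) with
$\ee\to0$ and $\gamma_0\to0$. For fixed $a<3$, the gap $\gamma_t$ tends
to zero as long as $q_t\ge\gamma_0^a$. For fixed $a>3$, every nonzero
eigenvalue of $L_t$ tends to one once $q_t\le\gamma_0^a$, within the
time range of the theorem. That range contains the transition, because
$1/\gamma_0\le{\rm tr}\,G_0\le N\rho$. The transition time is thus
$$(3+o(1))\,x^{-1}\log(1/\gamma_0)\quad\mbox{if }\sigma_0=6/x,
\qquad\qquad\sigma_0\,\gamma_0^{-3+o(1)}\quad\mbox{if }x=0.$$
For example, two complete graphs of size $N/2$ joined by a perfect
matching have $\sigma_0=N/2$, $\gamma_0=4/N$ and $\rho\le3$. Without
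discounting they merge at time $N^{4+o(1)}$.

\subsection{Further discussion}

Two problems remain open. The first is to find the true tail of
$\tau(o)$ and the true dependence of the constant in
Theorem~\ref{th:uniform} on $x$. The iterated logarithm arises because
our proof allows hubs to grow exponentially fast. The second concerns
populations much larger than exponential in $1/x$, to which
Theorem~\ref{th:medium} does not apply. We expect that a typical member
of such a population, if it starts well mixed, still waits a time
exponential in $1/x$ to be trapped. We have not proved this.

\section{Conclusion}

Trapping in Three's Company is not an artifact of small groups. For
admissible networks with bounded mean square strength, a bound on a
typical agent's wait can be given in terms of her memory, without
reference to the size of her society. When memory is long and the
conditions~(\ref{eq:hyp}) hold, the medium run moves in the opposite
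direction from the long run. An observer would then see communities
merging, although the population is certain to end in small cliques.

\section{Appendix: proofs of Theorems~\protect{\ref{th:uniform}},
\protect{\ref{th:window}} and~\protect{\ref{th:linear}}}
\label{ss:long}

Put $y=1-x$. Constants may depend on $x$. We write $W_t(A,B)$ and
$s_t(A)$ for the corresponding sums over sets of agents.

A trio containing $i$ adds 2 to her strength and at most 1 to any one
of her ties, so admissibility is preserved. The normalizing constant
$\sum_{j<k}W_t(i,j)W_t(i,k)$ therefore lies between $s_t(i)^2/4$ and
$s_t(i)^2/2$. Given $\F_t$,
\begin{align}
\P(i\mbox{ calls }j\mbox{ and }k)&\ge2W_t(i,j)W_t(i,k)/s_t(i)^2,
\label{eq:low}\\
\P(i\mbox{ calls a member of }D)&\le4W_t(i,D)/s_t(i)\le2W_t(i,D).
\label{eq:up}
\end{align}
In particular, the expected number of agents who call a member of $D$
is at most $2s_t(D)$.

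A tie is {\em strong} if its weight is at least one. In the lemmas
below all times are at least 1, so the three ties in each agent's most
recent trio are strong. Say that $m\notin D$ {\em leans} on $D$ at time
$t$ if she has fewer than two strong ties outside $D$ and
$s_t(m)<8W_t(m,D)$. Such an agent called a member of $D$ at step $t-1$,
so she has a strong tie to $D$. Her strength is less than $8s_t(D)$.

\begin{lem}\label{lem:avoid}
If $m\notin D$ does not lean on $D$ at time $t$ and
$w=W_t(m,D)\le\ell$, then given $\F_t$ she calls no member of $D$ at
step $t$ with probability at least $e^{-C(\ell)w}$.
\end{lem}

\noindent{\sc Proof:} If $s_t(m)\ge8w$, then by~(\ref{eq:up}) the
probability is at least $1-\min(1/2,2w)\ge e^{-4w}$. Otherwise $m$ has
two strong ties outside $D$, while $w>1/4$ and $s_t(m)<8\ell$.
By~(\ref{eq:low}) the probability is then at least $2/(8\ell)^2$.
$\Cox$

Given finite sets $A\subseteq B$, call a step {\em quiet} if every
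member of $A$ calls two members of $B$, and no agent outside $B$ calls
a member of $A$.

\begin{lem}\label{lem:lock}
Suppose that at time $t$ each member of $A$ has two strong ties in $B$,
no agent outside $B$ leans on $A$, and $W_t(A,B^c)\le\ell$. Given
$\F_t$, with probability at least $p(\ell)>0$, all steps from $t$ on
are quiet, up to but not including the first step, if any, at which a
member of $B\setminus A$ calls a member of $A$. While this lasts, the
strength of a member of $A$ exceeds its value at time $t$ by at most
$2|A|/x$.
\end{lem}

\noindent{\sc Proof:} Suppose that steps $t,\ldots,t+n-1$ were quiet
and that in them no member of $B\setminus A$ called a member of $A$.
Every trio meeting $A$ in those steps was called by a member of $A$ and
lies in $B$. This gives the bound on strengths, and also
$W_{t+n}(A,B^c)\le\ell y^n$. The hypotheses on strong ties and leaning
still hold, because of each agent's most recent call. Apply
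Lemma~\ref{lem:avoid} to the members of $A$ with $D=B^c$, and to the
agents outside $B$ with $D=A$. Step $t+n$ is quiet with probability at
least $\exp(-2C(\ell)\ell y^n)$, and the product of these numbers over
$n\ge0$ is positive. $\Cox$

Say that $i$ is {\em settled} at time $t$ if she belongs to a set $A$
with $|A|\le5$ and $W_t(A,A^c)<y$. No trio from step $t-1$ or $t-2$
then meets both $A$ and $A^c$. The connected components of the union of
the trios of a step have size at least three, so $A$ is the component
of $i$ at each of those steps. Hence $A$ does not change during a run
of consecutive settled times. Let $T(i)$ be the supremum of the times
at which $i$ is unsettled, or 0 if there are none. It follows that
$\tau(i)\le T(i)$.

\begin{lem}\label{lem:settled}
\begin{enumerate}
\item If $|A|\le5$ and $W_t(A,A^c)<1$, then
$s_t(j)\le y^ts_0(j)+12/x$ for all $j\in A$.
\item The expected number of times $t<T(i)$ at which $i$ is settled is
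at most a constant.
\end{enumerate}
\end{lem}

\noindent{\sc Proof:} Trios called by members of $A$ contribute at most
$10/x$ to $s_t(j)$. Those called by other agents contribute at most
$2W_t(A,A^c)$. This proves the first part.

At the start of a run of settled times, Lemma~\ref{lem:lock} applies
with $B=A$ and $\ell=1$. The run is therefore infinite with probability
at least $p(1)$, and the expected number of runs is at most $1/p(1)$. A
run ends only when a trio meets both $A$ and $A^c$. By~(\ref{eq:up}),
it has length exactly $n+1$ with conditional probability at most
$4y^n$. The expected total length of the finite runs is thus at most
$4/(x^2p(1))$. $\Cox$

Say that $i$ is {\em $\ell$-active} at time $t$ if she belongs to a set
of three agents, connected by strong ties, each of strength at most
$\ell$. Recursively, call $t$ an {\em $\ell$-mark} of $i$ if she is
$\ell$-active at time $t$ and was unsettled at some time in $(t',t]$,
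where $t'$ is her previous $\ell$-mark, or 0 if there is none. Thus, if
$i$ is unsettled at time $t$ and $\ell$-active at time $u\ge t$, she
has an $\ell$-mark in $[t,u]$.

\begin{lem}\label{lem:trap}
The expected number of $\ell$-marks of any agent is at most a constant
depending only on $\ell$ and $x$.
\end{lem}

\noindent{\sc Proof:} We show that there are $k$ and $p>0$ such that
$\P(T(i)\le t+k\mid\F_t)\ge p$ whenever $i$ is $\ell$-active at time
$t$. Each mark is then followed by at most $k$ further marks with
conditional probability at least $p$, which gives the bound $(k+1)/p$.
In this proof, ``bounded'' means bounded in terms of $\ell$ and $x$.

Let $A_3$ be a set of three agents witnessing that $i$ is active. For
$n=3,4,5$ in turn, if some agent leans on $A_n$, add her to it to form
$A_{n+1}$. If this stops at some $A_n$ with $n\le5$, put $A=S=A_n$.
Otherwise put $A=A_3$, and let $S$ consist of $A_6$ together with all
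agents who lean on $A_3$. There are at most $3\ell$ of the latter. In
both cases $S$ is connected by strong ties, $|S|$ and $s_t(S)$ are
bounded, nobody outside $S$ leans on $A$, and $S\setminus A$ is empty
or has at least three members.

Call two members of $S$ acquainted if their tie was strong at time $t$
or they have shared a trio since. We prescribe some calls in the next
steps. As long as some pair in $S$ is unacquainted, a member of $S$
calls two of her acquaintances in $S$ who are not acquainted with each
other. This takes at most $|S|^2$ steps. In one further step, all
members of $A$ call within $A$, and all members of $S\setminus A$ call
within $S\setminus A$. At each of these steps we also require that no
agent outside $S$ calls a member of $A$, and that only a bounded number
of agents outside $S$ call members of $S$.

Inductively, the strengths in $S$ stay bounded and nobody outside $S$
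leans on $A$. The prescribed calls have probability bounded below,
by~(\ref{eq:low}). Independently, the first requirement has probability
at least some $c>0$, by Lemma~\ref{lem:avoid}. By~(\ref{eq:up}) and
Markov's inequality, the bound in the second requirement can be chosen
so that it fails with probability at most $c/2$. The whole sequence
therefore has probability bounded below.

At its end, Lemma~\ref{lem:lock} applies with $B=A$. With probability
bounded below, $W(A,A^c)$ then decays geometrically forever, and it
falls below $y$ in a bounded time. $\Cox$

We come now to the main step. Put $K=100/x$. An agent is {\em heavy} if
her strength exceeds $K$, and {\em light} otherwise. Let $H_t$ be the
probability that $o$ is heavy at time $t$. Say that $h$ {\em reaches}
$i$ at a given step if $h$ calls $i$, or calls an agent of strength at
most $21K$ who has a strong tie to $i$. An agent reaches at most $50K$
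agents in one step.

\begin{lem}\label{lem:hubs}
If the initial network is admissible and unimodular and
$\E\,s_0(o)\le M$, then $\sum_{t\ge1}H_t\le C(x,M)$.
\end{lem}

The idea is that a typical heavy agent keeps introducing light agents
to each other. Two introductions make a light agent active, and
Lemma~\ref{lem:trap} limits how often that can happen.

\noindent{\sc Proof:} {\em Step 1: most heavy agents have light
callers.} Call $j$ {\em young} at time $t$ if $y^ts_0(j)>1$. The
probability $Y_t$ that $o$ is young satisfies $\sum_tY_t\le M/x$. Let
$$O_t(l,j)=\sum_{u<t}y^{t-1-u}\,\one_{l\text{ calls }j\text{ at step }u}\,.$$
Then $O_t(l,j)\le\min(W_t(l,j),1/x)$ and $\sum_jO_t(l,j)\le2/x$.
Moreover,
$$s_t(j)\le y^ts_0(j)+2/x+2\sum_lO_t(l,j).$$
So if $j$ is heavy and not young, then $\sum_lO_t(l,j)\ge s_t(j)/4$.
Call such an agent {\em ordinary} if the light agents $l$ contribute at
least $s_t(j)/8$ to this sum. If she is not ordinary, the heavy agents
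contribute at least $s_t(j)/8$. Let each heavy $l$ send mass $O_t(l,j)$
to $j$. By~(\ref{eq:mtp}), for any $R\ge K$,
\begin{equation}\label{eq:rare}
\P\big(s_t(o)>R,\ o\mbox{ is neither young nor ordinary}\big)
\le\frac{16H_t}{xR}\,.
\end{equation}
Taking $R=K$ gives $H_t\le2Y_t+2\,\P(o\mbox{ is ordinary at time }t)$.

Say that $o$ receives an {\em introduction} at step $t$ if a heavy
agent $h$ who is not young calls $o$ and another agent $k$, where $o$
and $k$ are light at time $t$ and have strength at most $20K$ at time
$t+1$. Let $J_t$ be the probability of this event.

Let $h$ be ordinary and put $b=\sum_{l\text{ light}}O_t(l,h)$.
By~(\ref{eq:low}), $h$ calls two light agents with probability at least
$b(b-1/x)/s_t(h)^2\ge1/128$. Given her choice, with probability at
least $1/2$ no more than $8K$ other agents call either of the two, and
then both receive an introduction. An agent who receives an
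introduction has at most $10K$ callers at that step. By mass transport,
\begin{equation}\label{eq:HJ}
H_t\le2Y_t+5120\,KJ_t\,.
\end{equation}

{\em Step 2: what follows an introduction.} Let $K'\ge400K$ be a
constant to be chosen. From here on, ``active'' and ``mark'' refer to
$\ell=K'$. Call an agent {\em exceptional} if she is young, or has
strength greater than $K'$ and is not ordinary. Suppose $o$ receives an
introduction at step $t$, and let $t'\le\infty$ be the step of her next
one. We claim that given $\F_{t+1}$, with probability at least some
$p'>0$ {\em not depending on $K'$}, one of the following occurs:
\begin{enumerate}
\item[(a)] $t'=\infty$;
\item[(b)] $o$ has a mark in $[t+1,t'+1]$;
\item[(c)] an exceptional agent reaches $o$ at a step in $(t,t']$.
\end{enumerate}

Choose $h$ and $k$ as in the definition, and put $A=\{o,k\}$ and
$B=\{o,k,h\}$. First, $o$ is unsettled at time $t+1$. Otherwise the set
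witnessing that she is settled would contain $h$, and its weight to its
complement at time $t$ would be less than one, contrary to part~1 of
Lemma~\ref{lem:settled}. If an agent outside $B$ leans on $A$ at time
$t+1$, then $o$ is active and (b) holds. Assume there is no such agent.

Let $u\ge t+1$ be the first index such that $s_u(h)\le K'$ or $h$ calls
a member of $A$ at step $u$. By Lemma~\ref{lem:lock}, with probability
at least $p(40K)$ all steps in $[t+1,u)$ are quiet. In those steps $o$
is called only by $k$, whose other guest $h$ is heavy, so $t'\ge u$. If
$u=\infty$, we have (a). Otherwise, at time $u$ all ties in $B$ are
strong, and $o$ and $k$ have strength at most $21K$. If
$s_u(h)\le K'$, we have (b). If $s_u(h)>K'$ and $h$ is exceptional, we
have (c).

In the remaining case $h$ is ordinary. Condition on $\F_u$ and on the
event that $h$ calls a member of $A$ at step $u$. Her other guest is a
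light agent $m\notin A$ with probability at least
$$\frac{s_u(h)/8-2/x}{s_u(h)}\ge\frac1{10}\,.$$
Independently, $o$ calls $k$ and $h$ with probability at least
$2/(21K)^2$. Given these choices, with probability at least $1/2$ no
more than $172K$ of the other agents call a member of $\{o,k,m\}$. When
all this happens, these three agents are connected by strong ties at
time $u+1$ and have strength at most $400K$. So (b) holds, and the
claim is proved.

{\em Step 3: summation.} Sum the claim over the introductions received
by $o$ up to step $n$. The last of them contributes at most one. For
the others, each mark is counted at most twice, and each step in (c) at
most once. Writing $\mu(K')$ for the bound in Lemma~\ref{lem:trap}, and
using mass transport and~(\ref{eq:rare}), we obtain
$$p'\sum_{t=1}^nJ_t\le1+2\mu(K')
+50K\sum_{t=1}^n\left(Y_t+\frac{16H_t}{xK'}\right).$$
Substitute this into~(\ref{eq:HJ}). Since $p'$ does not depend on $K'$,
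we may fix $K'$ so large that $\sum_{t\le n}H_t$ appears on the right
with coefficient at most $1/2$. The resulting bound does not depend on
$n$. $\Cox$

\medskip
\noindent{\sc Proof of Theorem}~\ref{th:uniform}: Here constants may
also depend on $M$. Fix $1\le t<t'$ and suppose $o$ is light and
unsettled at time $t$. We claim that given $\F_t$, with probability at
least a constant $p''>0$, one of the following occurs:
\begin{enumerate}
\item[(i)] $o$ has a mark in $[t,t']$;
\item[(ii)] a heavy agent reaches $o$ at a step in $[t,t']$;
\item[(iii)] some agent with a strong tie to $o$ at time $t$ is heavy
throughout $[t,t']$.
\end{enumerate}

We first find a partner for $o$. If an agent $k$ leans on $\{o\}$, put
$B=U(k,t-1)$, which contains $o$, and put $v=t$. Otherwise put
$B=U(o,t-1)$ and apply Lemma~\ref{lem:lock} with $A=\{o\}$. With
probability bounded below, the steps are quiet before the first index
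$v\ge t$ at which one of the other two members of $B$ is light or calls
$o$. If $v>t'$, we have (iii). If $v\le t'$ and both are heavy at time
$v$, we have (ii). In the remaining case let $k$ be one who is light at
time $v$.

Either way, at time $v$ we have a trio $B=\{o,k,h\}$ of strong ties in
which $o$ and $k$ have strength at most $8K$. The agent $h$ had a
strong tie to $o$ at time $t$ and was heavy throughout $[t,v)$. If
someone outside $B$ leans on $\{o,k\}$, then $o$ is active and (i)
holds. Otherwise apply Lemma~\ref{lem:lock} with $A=\{o,k\}$. With
probability bounded below, the steps are quiet before the first index
$w\ge v$ at which $h$ is light or calls a member of $A$. If $w>t'$, we
have (iii). If $w\le t'$, we have (i) when $h$ is light at time $w$,
and (ii) when she is heavy. This proves the claim.

Next we bound the probability of (iii). Given $\F_t$, the number of
callers of $o$ is a sum of independent indicators with mean at most
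$2s_t(o)$. Its conditional second moment is thus at most
$(2s_t(o)+1)^2$. Hence, in $L^2$,
$$\|s_{t+1}(o)\|_2\le5\|s_t(o)\|_2+4\le7\|s_t(o)\|_2\,,$$
and $\E\,s_t(o)^2\le49^tM$. By Lemma~\ref{lem:hubs} there is a
deterministic $u\in[t,t']$ with $H_u\le C/(t'-t)$. Let each agent who
is heavy at time $u$ send unit mass along each tie of hers that was
strong at time $t$. By~(\ref{eq:mtp}) and the Cauchy--Schwarz
inequality, (iii) has probability at most
$$\E\big[s_t(o)\,\one_{s_u(o)>K}\big]\le\frac{C\,7^t}{\sqrt{t'-t}}\,.$$
Altogether,
$$p''\,\P(o\mbox{ unsettled at }t)\le H_t+\P(o\mbox{ has a mark in }[t,t'])
+50K\sum_{u=t}^{t'}H_u+\frac{C\,7^t}{\sqrt{t'-t}}\,.$$

Let $r_1=1$ and $r_{m+1}=200^{r_m}$, and sum this inequality over
$(t,t')=(r_m,r_{m+1})$. By Lemmas~\ref{lem:trap} and~\ref{lem:hubs},
the sum of the right sides is at most a constant. Adding part~2 of
Lemma~\ref{lem:settled} gives $\sum_m\P(T(o)>r_m)\le C$. The terms are
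nonincreasing, so $\P(T(o)>r_m)\le C/m$. For $r_m\le t<r_{m+1}$ we have
$\log^*t=O(m)$, and the stated bound follows.

In particular $\tau(o)<\infty$ almost surely. Applying~(\ref{eq:mtp})
to the transport in which every agent who is never trapped sends unit
mass to every agent shows that there are no such agents. $\Cox$

\medskip
\noindent{\sc Proof of Theorem}~\ref{th:window}: Write
$s_t(i)=u_t+v_t$, where $u_t=y^t(N-1)$ is the part due to the initial
weights. All strengths are at least $u_t$. By~(\ref{eq:up}), the
conditional mean number of callers of $i$ is at most $4+4v_t/u_t$.
Arguing as above,
$$\|v_{t+1}\|_2\le y\left(1+\frac8{yu_t}\right)\|v_t\|_2+12 .$$
Since $v_0=0$ and $\sum_{t\le t_N}1/u_t\le1/x$, we get
$\|v_t\|_2\le(12/x)e^{8/(xy)}$ for $t\le t_N$. Also $u_{t_N}<1/y$. Thus
Theorem~\ref{th:uniform} applies to the process restarted at time
$t_N$, with $M$ depending only on $x$. By symmetry among the agents,
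this gives the second inequality.

For the first, we may assume that $r=t_N-t\ge0$. If $\tau(i)\le r$,
then the guests of $i$ at steps $r$, $r+1$ and $r+2$ lie in a set of
four agents. So at some step $n\in\{r+1,r+2\}$ she calls one of the at
most four agents she called in steps $r,\ldots,n-1$. Her weight on
these is at most $v_n+4y^n$. By~(\ref{eq:up}), the probability of such
a call is at most $4\,\E v_n/u_n+16/(N-1)\le Cy^t$. $\Cox$

\medskip
\noindent{\sc Proof of Theorem}~\ref{th:linear}: If an agent is
unsettled at time $t$, then either $t$ is a mark of hers or her most
recent trio contains a heavy agent. By Lemmas~\ref{lem:trap}
and~\ref{lem:hubs}, the expected number of times at which somebody is
unsettled is at most $CN$. Every other time $1\le t\le\max_iT(i)$ is,
for some $i$, a settled time before $T(i)$. By Lemma~\ref{lem:settled},
the expected number of these is also at most $CN$.

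For the example, join two hubs to each other and to each of $N-2$
leaves. Until a hub calls her, a leaf has ties only to the hubs, and
she calls both of them at every step. The hubs call at most four leaves
per step. At step $\lfloor N/8\rfloor$, therefore, at least
$N/2-2\ge4$ leaves call both hubs. Together with the hubs they lie in a
component of size at least six. $\Cox$

\section{Appendix: proof of Theorem~\protect{\ref{th:medium}}}
\label{ss:medium}

In this section implied constants are absolute, $\ee$ is sufficiently
small, and $\theta=\ee^2$. For symmetric matrices, $X=Y\pm Z$ means
$Y-Z\preceq X\preceq Y+Z$. We write $\|B\|=\max_j\sum_k|B_{jk}|$, and
$|f|$ for the maximum norm of a vector.

Put $h_t=6/\sigma_{t+1}$ and let $X_{i,t}$ be the adjacency matrix of
the triangle $U(i,t)$. Then
\begin{equation}\label{eq:step}
A_{t+1}=(1-h_t)A_t+\frac{h_t}6\sum_iX_{i,t}\,,\qquad
q_t=\prod_{r<t}(1-h_r).
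\end{equation}
We have $\E(A_{t+1}-A_t\mid\F_t)=h_tF(A_t)$, where $F$ is computed as
follows. Let $d_i$ be the row sums of $A$, and let
$b_i=1/(d_i^2-\sum_jA_{ij}^2)$. Agent $i$ calls $\{j,k\}$ with
probability $2b_iA_{ij}A_{ik}$. So $F(A)_{jj}=0$, and for $j\ne k$,
\begin{equation}\label{eq:F}
F(A)_{jk}=\frac13\Big[b_jA_{jk}(d_j-A_{jk})+b_kA_{jk}(d_k-A_{jk})
+\sum_ib_iA_{ij}A_{ik}\Big]-A_{jk}\,.
\end{equation}
Write $v=A\one-\one$, $z=Av$ and $L=\Lap(A)$, and let $\alpha$ be the
largest entry of $A$. Call $A$ {\em flat} if $|v|\le\ee$ and
$\alpha\le\ee$. By~(\ref{eq:F}), $\|F(A)-F(B)\|=O(\|A-B\|)$ for flat
$A$ and $B$. The eigenvalues of the Laplacian of a flat matrix lie in
$[0,2+2\ee]$.

\begin{lem}\label{lem:drift}
If $A$ is flat, then
\begin{enumerate}
\item $\|F(A)-(A^2-A)/3\|=O(\ee)$;
\item $|F(A)\one+(v+2z)/3|=O(\alpha+\ee^2)$;
\item $\Lap(F(A))=(L-L^2)/3\pm O(\ee)L$.
\end{enumerate}
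\end{lem}

\noindent{\sc Proof:} By~(\ref{eq:F}), for $j\ne k$,
\begin{equation}\label{eq:entry}
F(A)_{jk}=(A^2-A)_{jk}/3+O(\ee)(A+A^2)_{jk}\,.
\end{equation}
Since $(A^2)_{jj}=O(\ee)$, the first part follows. The second follows
from
$$(F(A)\one)_j=\frac13+\frac23\sum_ib_iA_{ij}(d_i-A_{ij})-d_j$$
and $b_i(d_i-A_{ij})=1-v_i+O(\alpha+\ee^2)$. For the third, note that
$$\sum_{j<k}A_{ij}A_{ik}(f_j-f_k)^2=d_i\sum_jA_{ij}(f_i-f_j)^2-(Lf)_i^2\,.$$
Summing over $i$ gives $\Lap(A^2)=2L-L^2\pm2\ee L$. In particular
$\Lap(A^2)\preceq3L$. Now use~(\ref{eq:entry}). $\Cox$

By induction, $\sigma_t\ge\min(\sigma_0+3t,3/x)\ge\sigma_*$. The
Cauchy--Schwarz inequality shows that the resistance between $j$ and
$k$ is at least $4/(d_j+d_k+2A_{jk})$, so $\rho\ge1$. Hence
$h_t\le6/\sigma_*\le\theta$, by~(\ref{eq:hyp}). In particular
$\log(1/q_t)\le t$. Divide the steps into consecutive deterministic
blocks, in each of which $\Theta=\sum h_t$ lies in $[\theta,2\theta]$.
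For a given block, unprimed symbols refer to its beginning and primed
symbols to its end.

\begin{lem}\label{lem:block}
Suppose that $h_t\le h$ in a block. Suppose that at its beginning
$|v|\le\ee/2$ and $\alpha\le\ee/2$, and that $A$ is connected with all
resistances at most $R$, where $R\ge1$. Outside an event of conditional
probability at most $10N^2\exp(-\theta^3/(5hR))$, the following hold.
\begin{enumerate}
\item Throughout the block and at its end, $A_t$ is flat,
$\|A_t-A\|\le6\theta$, and $L_t=L\pm\theta L$.
\item $((A'-A)f)_j=\Theta\,(F(A)f)_j+O(\theta^2)$ for every $j$,
whenever $f$ is a coordinate vector, $\one$, $v$, or the $j$th row of
$A$.
\item $G'=G-\Theta(G-I)/3\pm O(\ee\theta)G$.
\end{enumerate}
\end{lem}

\noindent{\sc Proof:} Let $\zeta$ be the first time at which part~1
fails, or the end of the block if it does not fail. For $t\le\zeta$
write
$$A_t-A=\sum_rh_rF(A_r)+M_t\,,$$
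where $r$ runs over the steps of the block before $t$. Here $M_t$ is
the sum of the terms $(h_r/6)(X_{i,r}-\E(X_{i,r}\mid\F_r))$. We regard
it as a martingale, stopped at $\zeta$, in which the calls are revealed
one agent at a time.

For each vector $f$ in part~2 we have $|f|\le1$, so
$|(X_{i,r}f)_j|\le2\cdot\one_{j\in U(i,r)}$. By Lemma~\ref{lem:drift},
the expected number of trios containing $j$ at a step is at most 4. So
$(M_tf)_j$ has increments at most $h$ and total conditional variance at
most $h\theta$.

Next, on vectors of sum zero, put
$Z_{i,r}=G^{1/2}\Lap(X_{i,r})G^{1/2}$. This matrix is positive
semidefinite, and its trace is a sum of three resistances. Hence
$Z_{i,r}\preceq3RI$ and $Z_{i,r}^2\preceq3RZ_{i,r}$. Also
$$\sum_i\E(Z_{i,r}\mid\F_r)
=6\,G^{1/2}\big(L_r+\Lap(F(A_r))\big)G^{1/2}\preceq12I .$$
So $G^{1/2}\Lap(M_t)G^{1/2}$ has increments of operator norm at most
$hR/2$, and the sum of the conditional expectations of their squares
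has operator norm at most $2\theta hR$.

By~(\ref{eq:freedman}), outside an event of the stated probability, the
$N(N+3)$ scalar martingales and the matrix martingale all stay within
$\theta^2$ of zero. Assume this, and let $t\le\zeta$.

The row sums of $A_t$ differ from those of $A$ by
$O(\ee\theta)\le\theta$. By~(\ref{eq:step}), $A_t-A$ is a matrix with
nonnegative entries minus $\sum_rh_rA_r$. It follows that
$\|A_t-A\|\le\theta+4\theta(1+\ee)\le6\theta$, and so $A_t$ is flat.

For $r<\zeta$ we have $L_r=L^{1/2}(I+E)L^{1/2}$ with
$\|E\|_{\rm op}\le\theta$. Squaring gives $L_r^2=L^2\pm O(\theta)L$. By
Lemma~\ref{lem:drift},
\begin{equation}\label{eq:Lstep}
L_t=L+\Big(\sum_rh_r\Big)\frac{L-L^2}3\pm O(\ee\theta)L\,.
\end{equation}
This implies $L_t=L\pm\theta L$. Thus part~1 does not fail at $\zeta$,
which must be the end of the block. Part~2 follows from the Lipschitz
bound on $F$. Finally, (\ref{eq:Lstep}) says that $G^{1/2}L'G^{1/2}$ is
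within $O(\ee\theta)$ of $I+\Theta(I-L)/3$ in operator norm. Inverting
gives part~3. $\Cox$

Part~3 is the recursion we want, but it is available only while the
network stays flat. The next lemma uses the spectral information to
keep an agent's weight from concentrating.

\begin{lem}\label{lem:spread}
Given $C_1$ and $\delta>0$, there is a $\beta\in(0,1/4)$ such that the
following holds for all sufficiently small $\ee$. Suppose $A$ is flat
and connected, and that for some $\lambda\in[0,1]$,
$$G\preceq(1-C_1\ee)^{-1}\big(\lambda G_0+(1-\lambda)I\big).$$
Then for every $j$,
$$(A^2-A^3)_{jj}\ge\beta\big((A^2)_{jj}-\delta\ee/2\big)-\ee^2 .$$
\end{lem}

\noindent{\sc Proof:} Let $Q$ be the positive part of the symmetric
matrix $I-L_0$. Then $0\preceq Q\preceq I$, and by~(\ref{eq:hyp}),
$$\|Qe_j\|_2\le\|(I-L_0)e_j\|_2\le2\ee\,.$$
For $\mu>0$ we have $(\lambda/\mu+1-\lambda)^{-1}\ge\min(\mu,1)$.
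Inverting the hypothesis therefore gives $L\succeq(1-C_1\ee)(I-Q)$.
This holds on all vectors, since both sides annihilate constants.
Consequently
$$S:=Q+C_2\ee I-A\succeq0,\qquad C_2=C_1+1 .$$

Let $f$ be the projection of $e_j$ onto the eigenspaces of $A$ with
eigenvalue greater than $1-\beta$, and let
$\nu=\|f\|_2^2=\langle e_j,f\rangle$. Assume $C_2\ee\le\beta$. Since
$A_{jj}=0$,
$$\langle e_j,Se_j\rangle\le(2+C_2)\ee,\qquad
\langle f,Sf\rangle\le2\beta\nu,\qquad
-\langle e_j,Sf\rangle\ge\nu/2-2\ee\sqrt\nu\,.$$
The Cauchy--Schwarz inequality for the form $S$ now gives
$\nu\le C_3\beta\ee$, where $C_3$ depends only on $C_1$.

The eigenvalues $a$ of $A$ satisfy $|a|\le1+\ee$. For $a\le1-\beta$ we
have $a^2-a^3\ge\beta a^2$. For $a>1-\beta$ we have $a^2\le2$ and
$a^2-a^3\ge-2\ee$. Therefore
$$(A^2-A^3)_{jj}\ge\beta\big((A^2)_{jj}-2\nu\big)-2\ee\nu\,.$$
It suffices to choose $\beta$ with $4C_3\beta\le\min(\delta,1)$. $\Cox$

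\medskip
\noindent{\sc Proof of Theorem}~\ref{th:medium}: Call a block
successful if the conclusions of Lemma~\ref{lem:block} hold in it. For
a suitable absolute constant $C_1$ and $a_\pm=(1\pm C_1\ee)/3$, part~3
of that lemma gives
$$(1-a_+\Theta)G+\frac\Theta3I\preceq G'\preceq(1-a_-\Theta)G+\frac\Theta3I .$$
If the first $n$ blocks are successful, then at their end
\begin{equation}\label{eq:iterate}
\lambda_+G_0+\frac{1-\lambda_+}{3a_+}I\preceq G\preceq
\lambda_-G_0+\frac{1-\lambda_-}{3a_-}I,
\end{equation}
where $\lambda_\pm$ is the product of $1-a_\pm\Theta$ over these
blocks.

We claim that successful blocks also preserve the four inequalities
\begin{equation}\label{eq:four}
|v|\le\ee/2,\qquad|z|\le\ee/8,\qquad\alpha\le2\delta\ee,\qquad
\max_j(A^2)_{jj}\le\delta\ee\,.
\end{equation}
Here $\delta\le1/4$ is a small absolute constant. After choosing it we
take $\beta$ from Lemma~\ref{lem:spread}, and then take $\ee_0$ small.
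By~(\ref{eq:hyp}), the inequalities hold at time 0. Assume that they
hold at the beginning of a block, and that this block and all earlier
ones are successful. By Lemmas~\ref{lem:drift} and~\ref{lem:block}, in
the maximum norm,
\begin{align*}
v'&=v-\Theta(v+2z)/3+\Theta\,O(\delta\ee+\ee^2),\\
z'&=z+\Theta\big(F(A)v+AF(A)\one\big)+O(\theta^2)
=z-\Theta(2z+Az)/3+\Theta\,O(\delta\ee+\ee^2).
\end{align*}
Since $|Az|\le(1+\ee)|z|$, these give
$$|v'|\le\frac\ee2-\Theta\Big(\frac\ee{12}-O(\delta\ee+\ee^2)\Big),\qquad
|z'|\le\frac\ee8-\Theta\Big(\frac\ee{24}-O(\delta\ee+\ee^2)\Big).$$
So the first two inequalities are preserved if $\delta$ is small. For
the third, the Cauchy--Schwarz inequality gives
$(A^2)_{jk}\le\delta\ee$, whence
$$A'_{jk}\le(1-\Theta/3)\,2\delta\ee+\Theta\delta\ee/3+O(\Theta\ee^2)
\le2\delta\ee\,.$$
For the fourth, Lemma~\ref{lem:spread} applies
by~(\ref{eq:iterate}), and
\begin{align*}
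((A')^2)_{jj}&=(A^2)_{jj}-\frac{2\Theta}3(A^2-A^3)_{jj}+O(\Theta\ee^2)\\
&\le\Big(1-\frac{2\beta\Theta}3\Big)\delta\ee
+\frac{\beta\Theta\delta\ee}3+O(\Theta\ee^2)\le\delta\ee\,.
\end{align*}
This proves the claim. In particular, Lemma~\ref{lem:block} applies to
each block as long as all earlier blocks were successful.

By~(\ref{eq:step}), $\lambda_\pm=q_t^{1/3+O(\ee)}$ at the end of a
block. Uniformly in $q\in(0,1]$ we have
$q^{1/3+O(\ee)}=q^{1/3}+O(\ee)$. Within a successful block, $A_t$ is
flat, and $q_t$ and $G_t$ change by factors $1+O(\theta)$. So all the
conclusions of the theorem follow from~(\ref{eq:iterate}), provided
that no block in the stated time range fails.

It remains to bound the probability of a first failure. Number the
blocks from $n=0$. Each has at least $\theta\sigma_*/6$ steps, so in
block $n$
$$\sigma_t\ge\min\big(\sigma_*(1+n\theta/2),\,1/x\big).$$
By~(\ref{eq:iterate}) we may take $R=3+\rho e^{-n\theta/4}$. For an
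absolute constant $c_0\in(0,1)$, the probability that block $n$ is the
first to fail is therefore at most
$$10N^2\Big(e^{-b(1+n\theta/4)}+e^{-c_0\ee^6/x}\Big),\qquad
b=c_0\ee^6\sigma_*/\rho\,.$$
The second term is absent when $x=0$. Take $c=c_0/10$, so that
$10\log N\le b\le c_0\ee^6/x$. At most $2\theta^{-1}\exp(c\ee^6/x)$
blocks begin in the time range of the theorem. By~(\ref{eq:hyp}),
$N\ge1/(2\theta)$. The total probability of failure is thus
$O(N^3e^{-9b/10})$, which is at most $e^{-b/10}$ when $\ee_0$ is small.
$\Cox$

\end{document}
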